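# Scale-Aware Prompt Optimization: Tight Training Budgets for Black-Box Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box language model can be aligned by choosing, for each user context, a prompt and the number $N$ of completions passed to Best-of-N sampling or Majority Voting. The known fixed-budget guarantee for learning this choice, that of PSST, charges order $N/\Delta^2$ completions to separate two configurations whose values differ by $\Delta$. We show that two scales $N,N'$ of one prompt cost only order $(\sqrt N-\sqrt{N'})^2/\Delta^2$ to separate. For voting, this rests on a new smoothness bound for plurality rule and carries a factor logarithmic in the number of answers. We then give a batched, tuning-free algorithm, PSNT (Prompt Scaling via Normalized Trimming). Its complexity never exceeds that of PSST. With $|\mathcal P|$ prompts, $|\mathcal C|$ contexts and maximum scale $N_{\max}$, it can be smaller by a factor of order $\min(|\mathcal P|,|\mathcal C|)N_{\max}^2$. Finally, we prove two lower bounds. For Majority Voting, the new complexity is necessary for every realizable pattern of gaps. For Best-of-N, our error exponent is worst-case optimal up to a universal constant, including its logarithmic factor.

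## Introduction

When a large language model (LLM) is available only through an API, its user controls two things: the prompt and the amount of sampling. Mahmud et al. (2025) showed that these should be tuned together, and cast the joint problem, Inference-Aware Prompt Optimization (IAPO), as contextual best-arm identification. Their main theorem bounds the error probability of an elimination algorithm, PSST, after $T$ training completions by
$$3|\mathcal C|R\exp\Big(-\frac{T}{R\,H_{\rm PSST}}\Big),\qquad R=\lceil\log_2(|\mathcal P|N_{\max})\rceil. \tag{1}$$
The complexity $H_{\rm PSST}$ is at least $\min(|\mathcal P|,|\mathcal C|)N_{\max}/\Delta_{\min}^2$, where $\Delta_{\min}$ is the smallest gap.

This bound prices every comparison at the largest scale, and it charges the hardest comparison to every prompt or to every context. It also treats neighbouring scales of one prompt as unrelated arms. The last point is costly, because neighbouring scales have nearly equal values. Under Best-of-N, an optimal scale $1<N<N_{\max}$ always forces $\Delta_{\min}\le 1/N^2$, and hence $H_{\rm PSST}\ge N^5$.

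Our starting point is that the *noise* in such a comparison can be made small as well. We divide each gap by the size of its noise and obtain a complexity $H^\star\le H_{\rm PSST}$. Our algorithm PSNT uses the same number $R$ of batches as PSST, and its error exponent is $T/(256RH^\star)$ (Theorem 1). A final playoff also retains (1) up to constants, so no budget regime is lost (Corollary 1).

We then show that little room remains. For Majority Voting, every realizable table of gaps is, up to a common factor, the table of an instance on which our complexity is necessary (Theorem 2). For Best-of-N, the exponent $T/(RH^\star)$ is worst-case optimal for every $|\mathcal P|$ and $N_{\max}$ (Theorem 3).

## Related Work

Shi et al. (2024) treated prompt selection as fixed-budget best-arm identification, and Li et al. (2026) studied multi-objective versions. The closest work is Mahmud et al. (2025). We keep their model and their rule of sampling each prompt according to its largest surviving scale. Fixed-budget guarantees with unequal pull costs are given by Li and Cheung (2026) and Xue et al. (2026). Applied to a single IAPO context, both have complexity at least $N_{\max}/\Delta_{\min}^2$, which ours can beat by order $N_{\max}^2$. Balagopalan et al. (2026) convert fixed-confidence guarantees into fixed-budget ones at a price logarithmic in the budget. Our factor $R$ does not depend on the budget.

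Several ingredients of PSNT are established. It builds on Sequential Halving (Karnin, Koren, and Somekh 2013). Ranking gaps across several problems is due to Bubeck, Wang, and Viswanathan (2013). Halving a sampling cost, in place of a number of arms, appears in Katz-Samuels et al. (2020). Measuring a gap against the noise of the corresponding difference is standard for linear and correlated bandits (Soare, Lazaric, and Munos 2014; Saad, Blanchard, and Verzelen 2023). Our contribution is to determine that noise for inference scaling and to prove that the resulting complexity is tight.

Another line of work estimates scaling curves. Averaging over all subsets of a sample is the usual estimator for pass@$k$ and Best-of-N (Chen et al. 2021; Nakano et al. 2021). Gui, Chen, and Shen (2026) compute this average for plurality voting and bound accuracy changes from incomplete logs. Sarkar and Baichoo (2026) certify whole curves, and Schweisthal et al. (2026) give rules for selecting $N$. The benefit of estimating Best-of-N increments directly is noted in arXiv:2612.37479. To our knowledge, none of these gives gap-dependent error exponents for choosing the prompt and the scale.

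Our lower bounds use change of measure (Kaufmann, Cappé, and Garivier 2016) and moment matching (see Wu and Yang 2016). The $\log|\mathcal P|$ part of Theorem 3 embeds the construction of Carpentier and Locatelli (2016). Lemma 2 is a many-answer form of the tie calculation behind Condorcet's jury theorem.

## Scale-Aware Prompt Optimization

This section recalls the model, defines the new complexity, and compares it with that of PSST.

### Problem Formulation

An arm $a=(p,N)$ consists of a prompt and a scale. Unless stated otherwise, the arm set is $\mathcal A=\mathcal P\times[N_{\max}]$, and $|\mathcal A|\ge2$. Given a random query, the arm produces $N$ conditionally i.i.d. completions. A context $c$ from a finite set $\mathcal C$ fixes the weights of the objectives. The utility is a task reward minus the sum of the weighted costs of the completions.

**Best-of-N (BoN).** The task reward is the largest weighted task score among the completions.

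**Majority Voting (MV).** The *credit* is $1/w$ if the gold answer $\gamma$ is one of $w$ answers tied for the most votes, and $0$ otherwise. The task reward is the credit times a task weight. Let $S\ge2$ be the number of possible answers to a query, capped at $2N_{\max}$.

**Normalization.** Weighted task scores and task weights lie in $[0,1]$. For each context and prompt, the weighted cost of a completion lies in some interval of length $1/N_{\max}$, which need not be known.

This covers constant per-prompt costs of any size, as in the experiments of Mahmud et al. It also covers bounded utilities, which the Hoeffding step behind (1) uses. Indeed, if task rewards and utilities lie in $[-1,1]$, then conditional independence forces each weighted cost into $[-2/N_{\max},2/N_{\max}]$. A shift and a division by $4$ then give our normalization.

**Training.** A *pull* of prompt $p$ with size $m$ draws a fresh query and $m$ completions, and spends $m$ of the $T$ available completions. The learner sees only their scores and costs, or under MV their answers, their costs and the gold answer. Sizes are limited by a cap $N_{\rm tr}\ge N_{\max}$. The protocol of Mahmud et al. is the case $N_{\rm tr}=N_{\max}$.

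Let $Q(c,a)$ be the expected utility. We assume that each context has a unique best arm $a_c^\star$, and write $\Delta_{c,a}=Q(c,a_c^\star)-Q(c,a)$. The *error* of a learner is the probability that it returns a suboptimal arm in at least one context.

Let $\Delta_{c,(i)}$ be the gap of the $i$-th best arm in context $c$, and let $\bar N_c$ be the average of $N_{\max}$ and the scale of $a_c^\star$. The complexity in (1) is
$$H_{\rm PSST}=\min(2|\mathcal P|H_1,\,8|\mathcal C|H_2),\qquad H_1=\max_c\frac{\bar N_c}{\Delta_{c,(2)}^2},\qquad H_2=\max_{c,\ i\ge2}\frac{i\,\bar N_c}{\Delta_{c,(i)}^2}.$$

### Normalized-Gap Framework

Put $\kappa=1$ for BoN and $\kappa=32\sqrt{\ln S}$ for MV. For distinct arms $a=(p,N)$ and $b=(p',N')$, define
$$d(a,b)=\begin{cases}\min\Big\{1,\ \dfrac{\kappa\,|N-N'|}{\max(N,N')}\Big\}&\text{if }p=p',\\[2mm] 1&\text{if }p\ne p'.\end{cases}$$
For MV only, we reset $d(a,b)=1$ when $2\max(N,N')>N_{\rm tr}$. The learner knows $d$. The *normalized gaps* are
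$$\Gamma_{c,a}=\frac{\Delta_{c,a}}{d(a,a_c^\star)}\quad(a\ne a_c^\star),\qquad \Gamma_{c,a_c^\star}=\min_{a\ne a_c^\star}\Gamma_{c,a},\qquad \Gamma_a=\min_c\Gamma_{c,a}.$$

The *sampling cost* of a set $\mathcal B$ of arms is $M(\mathcal B)=\sum_p\max\{N:(p,N)\in\mathcal B\}$, where an empty maximum is $0$. Note that $|\mathcal B|\le M(\mathcal B)$. Our complexities are
$$H^\star=\sup_{\epsilon>0}\frac{M(\{a:\Gamma_a\le\epsilon\})}{\epsilon^2},\qquad H_\Sigma=\sum_{p\in\mathcal P}\ \max_N\frac{N}{\Gamma_{(p,N)}^2}.$$
In $H_\Sigma$, each prompt pays once, for its own hardest comparison, however many contexts there are. Under BoN, a comparison of its scale $N$ with another prompt costs it $N/\Delta^2$. A comparison between its scales $N'<N$ costs
$$\frac{(N-N')^2}{N\Delta^2}\asymp\frac{(\sqrt N-\sqrt{N'})^2}{\Delta^2}.$$

### Motivating Case Study

Take BoN with $N_{\max}=2n$, $n\ge2$ and $|\mathcal P|\le n^2$. Prompt 1 has Bernoulli$(1/n)$ scores, and all other prompts score $0$. The $k$-th completion of prompt 1 adds $g_k=\frac1n(1-\frac1n)^{k-1}$ to the expected task reward. Let each context charge a price per completion in the middle third of $[g_{n+1},g_n]$.

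The best arm is then $(1,n)$. Since $g_k-g_{k+1}\asymp n^{-2}$ for $k\le2n$, we have for $N\ne n$
$$\Delta_{c,(1,N)}\asymp\frac{(N-n)^2}{n^2},\qquad \Gamma_{c,(1,N)}\asymp\frac{|N-n|}{n}.$$
Arms of the other prompts have gaps $\Omega(1)$. Hence $H_2\ge H_1=\Omega(n^5)$, and
$$H_{\rm PSST}=\Omega\big(\min(|\mathcal P|,|\mathcal C|)\,N_{\max}^5\big),\qquad H_\Sigma=\Theta(N_{\max}^3).$$

The next two propositions show that gaps this small are unavoidable, and that the new complexity is never the larger one.

**Proposition 1 (Neighbouring Scales Nearly Tie).** *Under BoN, if $a_c^\star=(p,N)$ with $1<N<N_{\max}$, then one of the arms $(p,N\pm1)$ has gap at most $1/(N(N+1))$.*

**Proposition 2 (Comparison of Complexities).** *On every instance,*
$$H^\star\le H_\Sigma\qquad\text{and}\qquad H^\star\le 2\min(|\mathcal P|H_1,|\mathcal C|H_2)\le H_{\rm PSST}.$$

## Prompt Scaling via Normalized Trimming

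We now describe PSNT and bound its error. It differs from PSST in three ways.

- **All-subsets estimates.** From one pull of $p$, we estimate $Q(c,(p,N))$ by $U(c,(p,N))$, the average utility over all $N$-subsets of its completions. This estimate is unbiased. The subsets share a query, so a pull counts as one sample.
- **Normalized ranking.** Each empirical difference is divided by $d$ before arms are ranked.
- **Global cost halving.** One threshold serves all contexts, and it is chosen to halve the allowance for the sampling cost.

**Round Structure.** Each context has a candidate set $\mathcal A_c$ and is *open* while $|\mathcal A_c|\ge2$. The *live set* is the union of the candidate sets of the open contexts. Rounds are numbered downwards, and the live set has sampling cost at most $2^r$ when round $r$ begins.

**Algorithm 1: PSNT.** Start with $\mathcal A_c=\mathcal A$ for all $c$. For $r=R,\dots,1$, while some context is open:

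1. Set $t_r=\lfloor T/(R\,2^{r+1})\rfloor$.
2. For each prompt $p$ with a live arm, let $N_p$ be its largest live scale. In one batch, pull each such prompt $t_r$ times with size $\min(2N_p,N_{\rm tr})$.
3. For each open $c$ and $a\in\mathcal A_c$, let $\hat Q(c,a)$ be the mean of the $t_r$ new values of $U(c,a)$. Compute the score
$$z_{c,a}=\max\Big\{0,\ \max_{b\in\mathcal A_c\setminus\{a\}}\frac{\hat Q(c,b)-\hat Q(c,a)}{d(a,b)}\Big\}.$$
4. *Trimming at $\tau$* replaces each open $\mathcal A_c$ by $\{a\in\mathcal A_c:z_{c,a}\le\tau\}$. Trim at the largest score $\tau$ for which the new live set has sampling cost at most $2^{r-1}$. If there is none, keep one empirically best arm in each open context.

Return the remaining arm of each context.

**Allocation Policy.** Round $r$ spends at most $2\cdot2^rt_r\le T/R$ completions, so the budget is respected. After round 1 the live set has sampling cost at most $1$, so no context is open. The subsets need not be enumerated. For BoN, the $i$-th smallest of $m$ scores receives weight $\binom{i-1}{N-1}/\binom mN$. For MV, a dynamic program over the answer counts suffices (Gui, Chen, and Shen 2026).

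**Theorem 1 (Error of PSNT).** *Consider BoN or MV with any cap $N_{\rm tr}\ge N_{\max}$ and any arm set $\mathcal A\subseteq\mathcal P\times[N_{\max}]$. If $T\ge4R|\mathcal P|N_{\max}$, the error of PSNT is at most*
$$3|\mathcal C||\mathcal P|N_{\max}\exp\Big(-\frac{T}{256\,R\,H^\star}\Big).$$
*In particular, the error is at most $\delta$ once also*
$$T\ge256\,R\,H^\star\ln\frac{3|\mathcal C||\mathcal P|N_{\max}}{\delta}.$$

The proof is in Appendix A. In the case study, the sufficient budget falls from order $\min(|\mathcal P|,|\mathcal C|)N_{\max}^5$ to order $N_{\max}^3$, up to logarithms.

**Remark.** The condition $T\ge4R|\mathcal P|N_{\max}$ serves only to give each prompt a pull in the first round. PSST needs a budget of the same order for its own first round.

**Playoff.** The factor in front of the exponential is larger in Theorem 1 than in (1), which can matter at small budgets. The following combination removes this drawback. Run PSNT and any other learner with budget $T/3$ each. Then run PSNT with the last third, starting each context from the at most two arms just returned.

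**Corollary 1.** *Let $T\ge12R|\mathcal P|N_{\max}$ and $q=\exp(-T/(768RH^\star))$. If the other learner has error $e_0$ at budget $T/3$, then the playoff has error at most*
$$\min\{e_0,\ 3|\mathcal C||\mathcal P|N_{\max}\,q\}+|\mathcal C|R\,q.$$

Take PSST as the other learner. By Proposition 2, the playoff then satisfies both Theorem 1 and the guarantee (1), up to universal constants.

## Optimality Analysis

We ask whether the normalized gaps are the right quantities, and whether the factor $R$ is needed. Both lower bounds apply to fully sequential, randomized learners. They are stated with $H_\Sigma$, and since $H^\star\le H_\Sigma$ they also hold with $H^\star$. Throughout, $C_0$ denotes a universal constant.

**Every Table of Gaps (MV).** Two votes have the same expected credit as one. When $S=2$, the same holds for $2k$ and $2k-1$ votes (Lemma 2). Call scale $2$, and every even scale when $S=2$, *redundant*. These scales add cost without adding accuracy, so we remove them from $\mathcal A$.

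**Theorem 2 (Necessity of Normalized Gaps).** *Let $\nu$ be any MV instance with task weight $1$ and with redundant scales removed. Assume that $N_{\rm tr}\ge2N_{\max}$, or that every optimal scale is at most $N_{\rm tr}/4$. Let*
$$0<\beta\le\min\Big\{\frac12,\ \frac{1}{C_0\,\kappa\max_a\Gamma_a(\nu)}\Big\}.$$
*There is an instance $\nu_\beta$ whose gaps are exactly $\beta$ times those of $\nu$, and for each $p$ an instance $\nu^p$ that differs from $\nu_\beta$ only in prompt $p$, with the following property. For every $T$, every learner has error at least*
$$\frac14\exp\Big(-\frac{C_0\,T\ln S}{H_\Sigma(\nu_\beta)}\Big)$$
*on one of these $|\mathcal P|+1$ instances.*

For a bounded number of answers, error $\delta<1/4$ on $\nu_\beta$ and its neighbours therefore requires $T=\Omega(H_\Sigma(\nu_\beta)\ln\frac1{4\delta})$. This is a local bound, since the neighbours may have ties or a different complexity. The next theorem measures the error against the complexity of the instance on which it occurs.

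**The Full Exponent (BoN).**

**Theorem 3 (Worst-Case Optimality).** *Fix any $\mathcal P$ and $N_{\max}$ with $|\mathcal P|N_{\max}\ge2$, and any cap. There is a finite family of BoN instances, sharing at most $R$ task objectives and at most $R$ contexts, with the following property. For every $T$ and every learner, some instance $\nu$ in the family has error at least*
$$\frac14\exp\Big(-\frac{C_0\,T}{R\,H_\Sigma(\nu)}\Big).$$

Thus the exponent of Theorem 1 can be improved by at most a constant factor in the worst case. The proof shows that the $\log N_{\max}$ part of $R$ is needed even with a single prompt. It arises because completions within a pull share a query. Theorems 2 and 3 are proved in Appendices B and C.

## Conclusions and Future Work

The training budget of IAPO is governed by normalized gaps. PSNT attains the corresponding exponent in $R$ batches, and this can be polynomially better than the guarantee of PSST.

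Our results are theoretical, and the constants are not optimized. In particular, the value of $\kappa$ means that the MV saving between neighbouring scales begins only at a few dozen votes. Three questions remain open: the factor $\ln S$ in Theorem 2, the cost of MV comparisons near the cap, and the exact complexity of each individual BoN table of gaps.

## Appendix A

### Proof of Theorem 1

For a fixed list of $m$ completions, let $u_N$ be the average task reward of its $N$-subsets. Lemmas 1 and 3 hold for every such list.

**Lemma 1.** *Under BoN, $0\le u_N-u_{N'}\le(N-N')/N$ for $1\le N'<N\le m$.*

*Proof.* Draw a uniform $N$-subset and fix one of its best completions. A uniform $N'$-subset of it contains that completion with probability $N'/N$, and then the two maxima agree. Otherwise their difference lies in $[0,1]$. ∎

**Lemma 2.** *Let $Y_1,\dots,Y_{n+1}$ be exchangeable ballots in a finite answer set containing $\gamma$. Let $W_j$ be the set of answers with the most votes among the first $j$ ballots, so that $W_0$ is the whole set. Put $f_j=\mathbf 1\{\gamma\in W_j\}/|W_j|$ and $\rho_s=\Pr(Y_{n+1}=s\mid Y_1,\dots,Y_n)$. Then*
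$$\mathbb E[f_{n+1}-f_n]=\mathbb E\Big[f_n\sum_{s\in W_n}(\rho_\gamma-\rho_s)\Big].$$

*Proof.* The set of leaders can change in two disjoint ways.

First, the new ballot may go to some $s\in W_n$, and then $W_{n+1}=\{s\}$. This contributes $\mathbb E\sum_{s\in W_n}\rho_s(\mathbf 1\{s=\gamma\}-f_n)$, which equals the right-hand side.

Second, the new ballot may lift its answer into a tie with the leaders. This happens exactly when $w:=|W_{n+1}|\ge2$ and $Y_{n+1}\in W_{n+1}$, and then $W_n=W_{n+1}\setminus\{Y_{n+1}\}$. Condition on this event and on the vote counts after $n+1$ ballots. All leaders have the same count, so by exchangeability $Y_{n+1}$ is uniform on $W_{n+1}$. The conditional mean of $f_n$ is therefore
$$\mathbf 1\{\gamma\in W_{n+1}\}\,\frac{1-1/w}{w-1}=f_{n+1}.$$
So the second case contributes nothing. ∎

Write $E_n=\{\gamma\in W_n,\ |W_n|\ge2\}$ for the event that the gold answer is tied for the lead. The expression inside the right-hand expectation in Lemma 2 vanishes outside $E_n$.

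**Lemma 3.** *Under MV, if $1\le N'<N$ and $m\ge2N$, then $|u_N-u_{N'}|\le\min\{1,\kappa(N-N')/N\}$.*

*Proof.* We may take the task weight to be $1$. It suffices to prove
$$|u_{n+1}-u_n|\le\frac{30\sqrt{\ln S}}{n}\qquad(n\ge1,\ m\ge2n). \tag{2}$$
Indeed, the lemma is trivial unless $\kappa(N-N')/N<1$. In that case $N'>25N/26$, because $\kappa>26$. Summing (2) then gives at most $30\sqrt{\ln S}\,(N-N')/N'\le\kappa(N-N')/N$.

By averaging over sublists of length $2n$, it is enough to prove (2) for $m=2n$. Such a list contains at most $S$ distinct answers. Put it in uniformly random order. Let $m_s$ count the votes for $s$ in the whole list, let $k_s$ count those among the first $n$ ballots, and set $D_s=|m_\gamma-m_s|$.

Here $\rho_s=(m_s-k_s)/n$, and $k_s=k_\gamma$ whenever $s$ and $\gamma$ both lead. Lemma 2 gives
$$n\,|u_{n+1}-u_n|\le J:=\mathbb E\Big[\mathbf 1_{E_n}\max_{s\in W_n}D_s\Big].$$
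If $m_\gamma=0$ then $J=0$, so assume $m_\gamma\ge1$.

*Step 1: ties are rare.* We claim that
$$\Pr(E_n)\le\sqrt{8/m_\gamma}. \tag{3}$$
On $E_n$ we have $m_\gamma-n\le k_\gamma\le n/2$, so we may assume $m_\gamma\le3n/2$. Condition on the relative order of the non-gold ballots, which is independent of $k_\gamma$. Let $h(j)$ be the largest vote count among the first $j$ of them.

The event $E_n$ requires $k_\gamma=h(n-k_\gamma)$. The function $k\mapsto k-h(n-k)$ is strictly increasing, so at most one value of $k_\gamma$ qualifies. Using $\binom jk\le2^j/\sqrt j$ and $\binom{2n}n\ge4^n/(2\sqrt n)$, every value $k$ satisfies
$$\Pr(k_\gamma=k)=\frac{\binom{m_\gamma}{k}\binom{2n-m_\gamma}{n-k}}{\binom{2n}{n}}\le\frac{2\sqrt n}{\sqrt{m_\gamma}\sqrt{n/2}}.$$
This proves (3).

*Step 2: ties between unequal answers are rarer.* Fix $s\ne\gamma$ with $D=D_s>0$, and put $V=m_\gamma+m_s$. We claim that
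$$\Pr(k_s\le k_\gamma)\le e^{-D^2/(4V)}\quad\text{if }m_s>m_\gamma, \tag{4}$$
$$D\,\Pr(k_s=k_\gamma)\le8\,e^{-D^2/(16V)}. \tag{5}$$

Give each ballot the value $+1$ if it is for $\gamma$, $-1$ if it is for $s$, and $0$ otherwise. A uniform $n$-subset can be drawn by pairing the ballots uniformly at random and choosing one from each pair by a fair coin. Condition on the pairing, and let $v_i,v_i'$ be the values in pair $i$. Then
$$2(k_\gamma-k_s)=m_\gamma-m_s+Z,\qquad Z=\sum_i\varepsilon_i|v_i-v_i'|,$$
with independent fair signs $\varepsilon_i$. Since $\sum_i(v_i-v_i')^2\le2V$, Hoeffding's inequality gives $\Pr(Z\ge x)\le e^{-x^2/(4V)}$ for $x>0$. This proves (4). By the symmetry of $Z$, we also have $\Pr(k_s=k_\gamma)=\Pr(Z=D)$.

View $Z$ as a walk that takes its steps of length $1$ first and its steps of length $2$ afterwards. A path ending at an integer $x\ge2$ must visit $x-2$. To see this, suppose the unit steps never reach $x-2$. Then they end below it at a point with the parity of $x$, and the remaining steps cannot skip it.

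Reflecting the path after its first visit to $x-2$ shows that $\Pr(Z=x)\le\Pr(Z=x-4)$. The points $D-4j$ with $0\le j\le\lfloor D/8\rfloor$ are therefore all at least as likely as $D$, and all are at least $D/2$. Hence $\frac D8\Pr(Z=D)\le\Pr(Z\ge D/2)$, which proves (5).

*Step 3: bounding $J$.* Suppose first that the most frequent non-gold answer $s$ has $m_s\ge2m_\gamma$. Then $D_s\ge m_\gamma$, so $D_s$ is the largest of all the differences and $m_\gamma+m_s\le3D_s$. Since $E_n$ implies $k_s\le k_\gamma$, inequality (4) gives
$$J\le D_s\,e^{-D_s/12}\le12/e.$$

Otherwise $m_\gamma+m_s\le3m_\gamma$ for every $s$. Put $D_0=\sqrt{48\,m_\gamma\ln S}$. Summing over the answers present in the list, (3) and (5) give
$$J\le D_0\Pr(E_n)+\sum_{s:\,D_s>D_0}D_s\Pr(k_s=k_\gamma)\le\sqrt{384\ln S}+S\cdot\frac8S.$$
Since $S\ge2$, both cases give $J\le30\sqrt{\ln S}$. This proves (2). ∎

**Lemma 4.** *Condition on the history before round $r$. For an open context $c$, distinct $a,b\in\mathcal A_c$ and $\epsilon>0$,*
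$$\Pr\Big(\hat Q(c,b)-\hat Q(c,a)<Q(c,b)-Q(c,a)-\epsilon\,d(a,b)\Big)\le e^{-t_r\epsilon^2/8}.$$

*Proof.* The empirical difference is the mean of $t_r$ i.i.d. copies of $U(c,b)-U(c,a)$, where for different prompts we pair their $i$-th pulls. Each copy has mean $Q(c,b)-Q(c,a)$. By Hoeffding's inequality, it suffices to show that a copy lies in a fixed interval of length $4d(a,b)$.

Each $U$ lies in a fixed interval of length $2$, which settles the case $d(a,b)=1$. If $d(a,b)<1$, the arms are two scales $N,N'$ of one prompt and use the same pulls. Under MV, these pulls have size at least $2\max(N,N')$ by the definition of $d$.

By Lemma 1 or Lemma 3, the task parts differ by at most $d(a,b)$ in absolute value. The cost parts differ by $N-N'$ times the average weighted cost in the pull. That difference lies in a fixed interval of length $|N-N'|/N_{\max}\le d(a,b)$. The total length is at most $3d(a,b)$. ∎

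**Lemma 5.** *Suppose that $a_c^\star\in\mathcal A_c$ for all $c$ when round $r$ begins. The conditional probability that some $a_c^\star$ is removed from $\mathcal A_c$ in this round is at most*
$$\sum_c\big(|\mathcal A_c|-1\big)\exp\Big(-\frac{T}{256RH^\star}\Big).$$

*Proof.* Put $\epsilon^2=2^{r-3}/H^\star$. The condition on $T$ gives $t_r\ge1$, and so $t_r\ge T/(R\,2^{r+2})$. Hence $t_r\epsilon^2/8\ge T/(256RH^\star)$. By Lemma 4, outside an event of the stated probability,
$$\frac{\hat Q(c,a_c^\star)-\hat Q(c,a)}{d(a,a_c^\star)}\ge\Gamma_{c,a}-\epsilon$$
for every open $c$ and every $a\in\mathcal A_c\setminus\{a_c^\star\}$. Assume this holds. Then $z_{c,a_c^\star}\le\epsilon$, and $z_{c,a}\ge\Gamma_{c,a}-\epsilon$ for every other candidate.

Consider trimming at $\epsilon$. Every best arm survives, and every other survivor in context $c$ has $\Gamma_{c,a}\le2\epsilon$. If $c$ stays open, such a survivor exists, so $\Gamma_{c,a_c^\star}\le2\epsilon$ too. The new live set is therefore contained in $\{a:\Gamma_a\le2\epsilon\}$. By the definition of $H^\star$, its sampling cost is at most $4\epsilon^2H^\star=2^{r-1}$.

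Let $\tau_0$ be the largest score not exceeding $\epsilon$. Trimming at $\tau_0$ is the same as trimming at $\epsilon$, so the algorithm chooses some $\tau\ge\tau_0$. Since $z_{c,a_c^\star}\le\tau_0$ for every open $c$, all best arms survive. ∎

**Proof of Theorem 1.** In round $R$ a candidate set has at most $|\mathcal P|N_{\max}$ arms. In round $r<R$ it has at most $2^r$ arms, because $|\mathcal B|\le M(\mathcal B)$. These numbers sum to at most $|\mathcal P|N_{\max}+2^R\le3|\mathcal P|N_{\max}$. Summing Lemma 5 over the rounds proves the theorem. ∎

**Proof of Corollary 1.** The probability that both initial learners err is at most the smaller of their errors. If at least one is correct in every context, the final run starts with each $a_c^\star$ in a candidate set of size at most $2$. Lemma 5 with budget $T/3$ then bounds its error by $|\mathcal C|Rq$. ∎

**Proof of Proposition 1.** Let $\theta$ be the probability, given the query, that a weighted task score of prompt $p$ exceeds $v$. The expected task reward at scale $N$ is $\int_0^1\mathbb E[1-(1-\theta)^N]\,dv$, and the expected cost is linear in $N$. The two neighbouring gaps therefore sum to
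$$\int_0^1\mathbb E\big[\theta^2(1-\theta)^{N-1}\big]\,dv\le\binom{N+1}2^{-1}.$$
The inequality holds because $\binom{N+1}2\theta^2(1-\theta)^{N-1}$ is a binomial probability. ∎

**Proof of Proposition 2.** Fix $\epsilon$ such that $\mathcal B=\{a:\Gamma_a\le\epsilon\}$ is nonempty. Each $(p,N)\in\mathcal B$ has $N/\epsilon^2\le N/\Gamma_{(p,N)}^2$, so $M(\mathcal B)/\epsilon^2\le H_\Sigma$.

Since $d\le1$, we have $\Gamma_{c,a}\ge\Delta_{c,a}$ and $\epsilon\ge\Delta_{\min}$. Also $N_{\max}\le2\bar N_c$ for every $c$. Hence $M(\mathcal B)/\epsilon^2\le|\mathcal P|N_{\max}/\Delta_{\min}^2\le2|\mathcal P|H_1$.

Finally, each set $\{a:\Gamma_{c,a}\le\epsilon\}$ is either empty or has $i\ge2$ elements, all with gap at most $\epsilon$. In the second case $\Delta_{c,(i)}\le\epsilon$, so its sampling cost is at most $iN_{\max}\le2H_2\epsilon^2$. These sets cover $\mathcal B$, which gives $M(\mathcal B)/\epsilon^2\le2|\mathcal C|H_2$. ∎

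## Appendix B

### Proof of Theorem 2

We use two standard facts (Lattimore and Szepesvári 2020, Chapters 14 and 15). By the chain rule, the KL divergence between the laws of a learner's history under two instances is the expected sum, under the first instance, of the divergences of its pulls. By the Bretagnolle–Huber inequality, if no output is correct for both instances, then the error on one of them is at least $\frac14e^{-\mathrm{KL}}$.

Put $S_0=\min(S,3)$. On a *guessing query with bias $\eta$*, each completion gives the gold answer with probability $1/S_0+\eta$, and otherwise gives one of $S_0-1$ wrong answers uniformly. Let $1/S_0+G_N(\eta)$ be the expected credit of $N$ votes. Then $G_0(\eta)=0$ and $G_N(0)=0$.

**Lemma 6.** *There is a universal $\alpha>0$ with the following property. If $0\le N'<N$, the positive scales among $N',N$ are not redundant, and $0<|\eta|\le1/(6\sqrt N)$, then*
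$$\frac{G_N(\eta)-G_{N'}(\eta)}{\eta}\ge\alpha\,\frac{N-N'}{\sqrt N}.$$

*Proof.* For each wrong answer $s$ we have $\rho_\gamma-\rho_s=\eta S_0/(S_0-1)$. Lemma 2 therefore gives
$$\frac{G_{n+1}(\eta)-G_n(\eta)}{\eta}\ge\frac12\Pr(E_n)\qquad(n\ge0).$$
Call $n$ *good* if it is even (for $S_0=2$) or different from $1$ (for $S_0=3$). Since redundant scales are excluded, at least half of the integers in $[N',N-1]$ are good. It remains to show that $\Pr(E_n)=\Omega(N^{-1/2})$ for good $n<N$. For $n=0$ the probability is $1$.

Let $n\ge1$, and let $\theta$ be the answer distribution. All its entries are at least $1/6$. Consider a count vector $\mathbf k$ with $|k_s-n/S_0|\le2\sqrt n$ for all $s$. The bounds $n!\ge\sqrt n\,(n/e)^n$ and $k_s!\le e\sqrt n\,(k_s/e)^{k_s}$ show that its probability is at least
$$e^{-S_0}\,n^{(1-S_0)/2}\exp\big(-n\,\mathrm{KL}(\mathbf k/n\,\|\,\theta)\big).$$
Moreover, $n\,\mathrm{KL}(\mathbf k/n\,\|\,\theta)\le n\sum_s(k_s/n-\theta_s)^2/\theta_s=O(1)$.

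For $S_0=2$, the vector $(n/2,n/2)$ lies in $E_n$ and has probability $\Omega(n^{-1/2})$. For $S_0=3$ and $n\ge2$, take the vectors $(k,k,n-2k)$, with the gold answer first and $n/3\le k\le\min(n/2,\,n/3+\sqrt n)$. There is at least one such integer $k$ for every $n\ge2$, and there are $\Omega(\sqrt n)$ of them. Each vector lies in $E_n$ and has probability $\Omega(1/n)$. ∎

**Proof of Theorem 2.** Define $\nu_\beta$ as follows. With probability $\beta$, draw a query from $\nu$ and multiply its costs by $\beta$. Otherwise draw a guessing query with bias $0$ for all prompts, on which each completion costs $\beta$ times the prompt's mean cost under $\nu$. The normalization is preserved, and
$$Q_{\nu_\beta}=\beta\,Q_\nu+\frac{1-\beta}{S_0}.$$
So every gap is multiplied by $\beta$. From now on, all quantities refer to $\nu_\beta$.

Fix a prompt $p$. Let $a=(p,N)$ attain $h_p=\max_NN/\Gamma_{(p,N)}^2$. By the definition of $\Gamma_a$, there are a context $c$ and an arm $b\ne a$ such that $a_c^\star\in\{a,b\}$ and
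$$|Q(c,a)-Q(c,b)|=\Gamma_a\,d(a,b).$$
If $b$ also uses prompt $p$, let $N^-<N^+$ be the two scales. Otherwise put $N^-=0$ and $N^+=N$. In both cases,
$$d(a,b)\le\kappa\,\frac{N^+-N^-}{N^+}.$$
This needs checking only when $d$ was reset to $1$ for two scales of $p$. Then $N^+>N_{\rm tr}/2$, and the hypothesis of the theorem gives $N^-\le N_{\rm tr}/4$. So the right-hand side exceeds $\kappa/2>1$.

Let $\nu^p$ give prompt $p$ the bias $\eta$ on guessing queries, where
$$|\eta|=\frac{3\kappa\,\Gamma_a}{\alpha\sqrt{N^+}}.$$
The bound on $\beta$ ensures $|\eta|\le1/(6\sqrt{N^+})$ provided $C_0\ge18/\alpha$. By Lemma 6 and $1-\beta\ge\frac12$, the difference $Q(c,a)-Q(c,b)$ moves by at least
$$\frac32\,\kappa\,\Gamma_a\,\frac{N^+-N^-}{N^+}\ge\frac32\,\Gamma_a\,d(a,b),$$
in a direction set by the sign of $\eta$. Choose the sign that works against $a_c^\star$. Then $a_c^\star$ is strictly suboptimal under $\nu^p$, so no output is correct for both $\nu_\beta$ and $\nu^p$.

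On a guessing query, the divergence per completion is at most the $\chi^2$ divergence, which is at most $12\eta^2$. By convexity, a pull of $p$ with size $m$ has divergence at most $12m\eta^2$. Pulls of other prompts have divergence $0$. Since $N^+\ge N$, we have $\eta^2\le9\kappa^2/(\alpha^2h_p)$.

Let $T_p$ be the expected budget spent on $p$ under $\nu_\beta$. Since $\sum_pT_p\le T$ and $\sum_ph_p=H_\Sigma$, some $p$ has $T_p/h_p\le T/H_\Sigma$. For this $p$, the divergence between the histories is at most
$$\frac{108\,\kappa^2\,T}{\alpha^2H_\Sigma}=O\Big(\frac{T\ln S}{H_\Sigma}\Big).$$
The Bretagnolle–Huber inequality completes the proof. ∎

## Appendix C

### Proof of Theorem 3

**Lemma 7 (Many Scales).** *Let $L=\lfloor\log_2N_{\max}\rfloor\ge1$. There is a finite family of BoN instances with $L$ task objectives and $L$ contexts such that every learner has error at least $\frac14\exp\big(-7680\,T/(L\,H_\Sigma(\nu))\big)$ on some member $\nu$.*

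*Proof.* For $j\in[L]$, put $n_j=2^j$ and $v_j=1/(2n_j)$. Fix a small $\xi>0$. The instances are indexed by $\sigma\in\{\pm1\}^L$, and we write $s_j=\sigma_j\xi\sqrt{n_j}$. Take $\xi$ small enough that every $|s_j|\le1/8$.

Each query carries independent hidden parameters $\theta_1,\dots,\theta_L$. The parameter $\theta_j$ takes the values $0,\ v_j,\ 2v_j$ with probabilities
$$\tfrac14-s_j,\qquad \tfrac12+2s_j,\qquad \tfrac14-s_j.$$
Given the query, a completion of prompt 1 has independent scores, with objective $j$ distributed as Bernoulli$(\theta_j)$. All other prompts score $0$.

On objective $j$, the $N$-th completion of prompt 1 adds $g_{j,N}(s_j)=\mathbb E[\theta_j(1-\theta_j)^{N-1}]$ to the expected maximum. This is strictly decreasing in $N$. Context $j$ rewards objective $j$ alone and charges $g_{j,n_j}(0)$ per completion.

*Complexity.* At $\xi=0$, the optimal arms of context $j$ are exactly $(1,n_j-1)$ and $(1,n_j)$. So for small $\xi$ one of these two is optimal, and the gaps of all other arms stay bounded away from $0$ as $\xi\to0$. Dropping the index $j$, the value of $(1,n)$ minus that of $(1,n-1)$ is
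$$g_n(s)-g_n(0)=2sv\big[(1-v)^{n-1}-(1-2v)^{n-1}\big].$$
This has the sign of $s$, and its absolute value is at least
$$2|s|v^2(n-1)(1-2v)^{n-2}=\frac{|s|}{2n}\Big(1-\frac1n\Big)^{n-1}\ge\frac{|s|}{2en}.$$
Thus $\sigma_j$ determines the best arm of context $j$. The two arms have $d=1/n_j$, so for small $\xi$ their normalized gaps in this context are at least $\xi\sqrt{n_j}/(2e)$. It follows that, for small enough $\xi$ and every $\sigma$,
$$H_\Sigma\le\frac{4e^2}{\xi^2}+O(1)\le\frac{30}{\xi^2},$$
where the $O(1)$ term does not depend on $\xi$.

*Information.* Consider a pull of prompt 1 with size $m$, and let $B_\theta=\mathrm{Bernoulli}(\theta)^{\otimes m}$. The scores on objective $j$ are independent of the other scores. Their law is $P_s=P_0+s\zeta$, where
$$P_0=\tfrac14B_0+\tfrac12B_v+\tfrac14B_{2v},\qquad \zeta=2B_v-B_0-B_{2v}.$$
Pointwise $|\zeta|\le4P_0$, so $\|\zeta\|_1\le4$ and $P_{\pm s}\ge P_0/2$. The product rule gives $\|\partial_\theta^2B_\theta\|_1\le4m(m-1)$. Since $-\zeta$ is a second difference with step $v$, we also have $\|\zeta\|_1\le4m^2v^2=m^2/n_j^2$. Therefore
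$$\mathrm{KL}(P_s\,\|\,P_{-s})\le\sum_y\frac{(2s\,\zeta(y))^2}{P_{-s}(y)}\le32s^2\|\zeta\|_1\le32\xi^2\min\Big(4n_j,\frac{m^2}{n_j}\Big).$$

Sum the minimum over $j$. The terms with $n_j\le m/2$ total at most $4m$, and so do the remaining terms. Hence the $L$ divergences of one pull sum to at most $256\xi^2m$.

Now compare $\sigma=(1,\dots,1)$ with the $L$ instances obtained by flipping one sign. By the chain rule, the $L$ divergences between histories sum to at most $256\xi^2T$. So one of them is at most $256\xi^2T/L$. The two instances involved have different best arms, and both satisfy $\xi^2\le30/H_\Sigma$. The Bretagnolle–Huber inequality proves the lemma. ∎

The next lemma is the argument of Carpentier and Locatelli (2016), placed in our model.

**Lemma 8 (Many Prompts).** *Let $|\mathcal P|\ge2$ and $\Lambda=\sum_{i=2}^{|\mathcal P|}1/i$. There is a finite family of BoN instances with one task objective and one context such that every learner has error at least $\frac14\exp\big(-88\,T/(\Lambda H_\Sigma(\nu))\big)$ on some member $\nu$.*

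*Proof.* Every completion has weighted cost $1$. Put $\phi_1=0$ and $\phi_p=p/(4|\mathcal P|)$ for $p\ge2$. In $\nu^1$, prompt $p$ has i.i.d. Bernoulli$(\frac12-\phi_p)$ scores. For $i\ge2$, the instance $\nu^i$ changes the mean of prompt $i$ to $\frac12+\phi_i$.

Each completion after the first adds at most $1/4$ to the expected task reward. So an arm with $N\ge2$ has gap at least $\frac34(N-1)$, and hence $N/\Gamma_{(p,N)}^2<4$. The best arm of $\nu^i$ is $(i,1)$. For $i\ge2$ we have $\Gamma_{(p,1)}\ge\max(\phi_i,\phi_p)$, and this maximum is at most $1/4$. Therefore
$$H_\Sigma(\nu^i)\le\sum_p\frac1{\max(\phi_i,\phi_p)^2}\le\frac{2i}{\phi_i^2}.$$

Let $F$ be the event that the learner returns $(1,1)$. If $\Pr_{\nu^1}(F)<\frac12$, the claim holds with $\nu=\nu^1$. Otherwise, let $T_i$ be the expected budget spent on prompt $i$ under $\nu^1$. Since $\sum_iT_i\le T$, some $i\ge2$ has $iT_i\le T/\Lambda$.

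The divergence per completion of prompt $i$ is at most $4\phi_i^2/(\frac14-\phi_i^2)\le22\phi_i^2$. The divergence between the histories under $\nu^1$ and $\nu^i$ thus satisfies
$$\mathrm{KL}\le22\phi_i^2T_i\le\frac{44\,T}{\Lambda H_\Sigma(\nu^i)}.$$
Data processing gives $\mathrm{KL}\ge\Pr_{\nu^1}(F)\ln\big(1/\Pr_{\nu^i}(F)\big)-\ln2$. Hence $\Pr_{\nu^i}(F)\ge\frac14e^{-2\,\mathrm{KL}}$, and $F$ is an error under $\nu^i$. ∎

**Proof of Theorem 3.** If $N_{\max}\ge|\mathcal P|$, then $L=\Omega(R)$ and Lemma 7 applies. Otherwise $\Lambda=\Omega(R)$ and Lemma 8 applies. ∎
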